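# Preference-based Pure Exploration in Any Dimension: The Empirical Characteristic Time Is the Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preference-based pure exploration when the arms are arbitrary distributions on a compact outcome space, ordered by any solid cone of continuous utilities. This covers bounded vector rewards as well as infinite-dimensional orders such as stochastic dominance. First, we prove a lower bound in terms of $T_N$, a characteristic time computed from empirical distributions with $N$ points per arm. We then design one algorithm that matches it on every instance: the optimal sample complexity is asymptotically $(\lim_N T_N)\log(1/\delta)$. At finite confidence, a given rate becomes attainable once $\log(1/\delta)$ reaches the sample size at which $T_N$ falls to that rate, up to dimension-free constants. Finally, we show that the classical max–min characteristic time is correct on all instances if and only if the utilities form a universal Glivenko–Cantelli class. For stochastic dominance it is correct with one endpoint. With two endpoints it can be finite on instances that no algorithm solves.

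## 1 Introduction

A clinical trial records several endpoints for each patient, and the experts who read it seldom agree on how to weigh them. A treatment can be discarded only when all of them prefer some alternative. Shukla and Basu (2024) formalised the sequential version of this task as Preference-based Pure Exploration (**PrePEx**). A learner samples $K$ arms whose mean vectors are ordered by a cone, and must identify the Pareto optimal arms or policies with error probability at most $\delta$. They asked for the exact lower bound of this problem and for an algorithm that matches it.

Existing answers concern parametric rewards with a fixed number of objectives. But experts also differ in their attitudes to risk, and each admissible utility function then acts as one more objective. An order as basic as "every increasing utility agrees" has infinitely many objectives, and a very large number after discretisation. This leads us to ask:

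*What is the exact sample complexity of PrePEx for general preferences and rewards, and how small must $\delta$ be before it is reached?*

The expected answer is $T^\star\log(1/\delta)$, where $T^\star$ is the max–min characteristic time of Garivier and Kaufmann (2016). This answer is wrong in general, and we determine the right one.

**1. Lower Bound for PrePEx.** We define a characteristic time $T_N$ in which the cost of making a dominated arm optimal is measured from an $N$-point empirical instance. Theorem 3.1 turns it into a non-asymptotic lower bound. Theorem 3.2 computes $T_\infty=\lim_N T_N$ for a natural cone, where $T_\infty/T^\star$ can be arbitrarily large or infinite.

**2. Algorithm Design.** We propose Preference-based Pilot-and-Verify (PrePV). Its stopping threshold does not depend on the dimension or on the cone. The algorithm remains optimal when its statistic does not converge to the population value.

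**3. Sample Complexity Analysis.** Theorem 5.2, the main result, shows that $T_\infty$ is the exact constant and locates the confidence level at which each rate becomes attainable. Theorem 5.3 characterises the cones for which $T_\infty=T^\star$.

These results concern samples, not running time. They require a compact outcome space, so they do not cover Gaussian rewards.

### 1.1 Related Works

Auer et al. (2016) and Ararat and Tekin (2023) give gap-based bounds for the orthant and for polyhedral cones. Crepon et al. (2024) and Kone et al. (2025) attain $T^\star$ for Gaussian rewards and the orthant. Shukla and Basu (2024) and Das et al. (2025) treat polyhedral cones and exponential families. From Shukla and Basu we take the policy-space formulation and the idea that minimising over preferences can keep the dimension out of the stopping threshold. Their characteristic time uses divergences between scalar projections. Our $T^\star$ uses full divergences, and our proofs do not rely on their theorems.

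The closest general results are recent. Ram and Ramdas (2026) show that the optimal rate for testing a composite null is a limit of divergences to the bipolar of its $n$-fold products, which can be smaller than the usual infimum of KL divergences. Agrawal et al. (2026) relate this rate to stopping times. Degenne and Serré (2026) study optimal rates for both sequential testing and bandit identification. Thus the possible failure of a KL bound is known, as is an abstract expression for the correct rate. Our contributions are its evaluation for PrePEx by a plug-in quantity, the two-sided dimension-free bounds at finite $\delta$, and the characterisation of cones.

Several of our tools are established ones. Müller et al. (2025) resample from a pool of $N\gg n^2$ points to limit what $n$ observations can certify about a model class. Bun et al. (2026) bound identity testing through Rademacher complexity, also with a quadratic gap. We combine resampling with a change of measure, which permits $N$ proportional to $n$. Our deviation inequality uses the universal-portfolio argument (Cover, 1991; Blum and Kalai, 1999), as in Agrawal et al. (2021). Separating exploration from verification follows Karnin (2016).

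## 2 Preference-based Pure Exploration Problem

**Notations.** $\mathcal X$ is a compact metric space and $\mathcal P$ is the set of Borel probability measures on it, with the weak topology. We write $\mu(f)=\int f\,d\mu$, $\ell=\log(1/\delta)$, $\Delta_K$ for the simplex, and $|w|=\sum_k w_k$ for $w\in\mathbb R_+^K$. We use $0\cdot\infty=0$.

**Problem Formulation.** An instance is any $\nu=(\nu_1,\dots,\nu_K)\in\mathcal P^K$, with $K\ge2$. Pulling arm $k$ returns an independent draw from $\nu_k$. For counts $\mathbf n=(n_1,\dots,n_K)$, the *empirical instance* $\hat\nu^{\mathbf n}$ consists of the empirical distributions of $n_k$ independent draws from each $\nu_k$. We write $\hat\nu^N$ when all counts equal $N$.

**Definition 2.1 (Preference cone).** Let $U$ be a known, non-empty, convex set of continuous utilities $u:\mathcal X\to[0,1]$. Its cone consists of the signed measures of mass zero that integrate every $u\in U$ to a non-negative value. We say that $\mu$ *dominates* $\mu'$ if $\inf_{u\in U}(\mu-\mu')(u)>0$.

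Every continuous preorder on $\mathcal P$ that satisfies the independence axiom is represented by a set of continuous utilities (Dubra et al., 2004). We make one assumption throughout.

**Assumption 2.1 (Solid cone).** There are $\mu^+,\mu^-\in\mathcal P$ and $\gamma>0$ with $(\mu^+-\mu^-)(u)\ge\gamma$ for all $u\in U$.

The cone then has non-empty interior in total variation, and domination means that $\mu-\mu'$ lies in this interior. This is the strong domination of Shukla and Basu (2024).

**Example 2.1.** (a) *Vector rewards.* Let $\mathcal X\subset\mathbb R^L$ have a full-dimensional convex hull, and let $\mathcal C\ne\mathbb R^L$ be a closed convex cone with an interior point $e$. Take the functions $x\mapsto z^\top x$, with $z$ in the dual cone and $z^\top e=1$, and map them into $[0,1]$ by a common increasing affine map. Domination means that the difference of means lies in $\mathrm{int}(\mathcal C)$.

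(b) *First-order stochastic dominance.* On $[0,1]^p$ or on a finite grid, take the continuous non-decreasing functions equal to $0$ at the bottom corner and $1$ at the top corner. Here $\gamma=1$.

**Definition 2.2 (Pareto optimality).** A policy $\pi\in\Delta_K$ yields the distribution $\sum_k\pi_k\nu_k$. An arm is Pareto optimal if no arm dominates it. A policy is Pareto optimal if no policy dominates it.

We treat three tasks: **(A)** find all Pareto optimal arms, **(P)** find all Pareto optimal policies, and **(P1)** find one Pareto optimal policy.

In task (A), a *candidate* is an arm $i$, with deviations $V_i=\{e_j-e_i:j\ne i\}$. In the policy tasks, a candidate is a non-empty support $S\subseteq[K]$, with deviations
$$V_S=\Big\{d\in\mathbb R^K:\ \sum_k d_k=0,\ \|d\|_1=2,\ d_k\ge0\text{ for }k\notin S\Big\}.$$
Write $d\cdot\nu(u)=\sum_k d_k\nu_k(u)$. Candidate $c$ is Pareto optimal exactly when its margin
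$$g_c(\nu)=\max_{d\in V_c}\ \inf_{u\in U}\ d\cdot\nu(u)$$
is at most zero.

An answer to (A) or (P) is a set of candidates. Since $V_{\{i\}}\subseteq V_S$ for $i\in S$, an answer to (P1) may be taken to be one singleton support. Every instance then has between $1$ and $K$ correct answers.

**Definition 2.3 (Correctness).** An algorithm with stopping time $\tau$ is $(1-\delta)$-correct if, on every instance, it stops with a wrong answer with probability at most $\delta$. We write $\tau^\star(\nu,\delta)$ for the infimum of $\mathbb E_\nu[\tau]$ over all such algorithms, including those tailored to $\nu$.

## 3 Lower Bound on Sample Complexity

**The Alternative Instances.** Define
$$O_c=\{\rho:g_c(\rho)\le0\},\qquad D_c=\{\rho:g_c(\rho)\ge0\},\qquad I(\nu,w;H)=\inf_{\rho\in H}\sum_k w_k\mathrm{KL}(\nu_k,\rho_k).$$
To declare $c$ dominated, the learner must refute $O_c$. To declare it optimal, the learner must refute $\{g_c>0\}$, which gives the same value of $I$ as $D_c$ (Appendix A).

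Let $\mathcal H_a$ collect the sets that answer $a$ must refute. For (A) and (P), these are $D_c$ for $c\in a$ and $O_c$ for $c\notin a$. For (P1), the answer $\{i\}$ must refute only $D_{\{i\}}$. The classical characteristic time (Garivier and Kaufmann, 2016; Degenne and Koolen, 2019) is given by
$$\frac1{T^\star(\nu)}=\max_{a\text{ correct}}\ \sup_{w\in\Delta_K}\ \min_{H\in\mathcal H_a}I(\nu,w;H).$$

**Definition 3.1 (Empirical characteristic time).** Put $J_N(w;O_c)=\mathbb E\,I(\hat\nu^N,w;O_c)$ and $J_N(w;D_c)=I(\nu,w;D_c)$. Then
$$\frac1{T_N(\nu)}=\max_{a\text{ correct}}\ \sup_{w\in\Delta_K}\ \min_{H\in\mathcal H_a}J_N(w;H).$$

**Proposition 3.1.** The limit $T_\infty=\lim_N T_N$ exists in $(0,\infty]$, and $T_\infty\ge T^\star$.

**Theorem 3.1 (Lower Bound).** There is a universal constant $C_0$ such that, for every task, cone and instance, every $\varepsilon\in(0,1)$, and every integer $N\ge2$ with $C_0K^3\varepsilon^{-2}\log^3N\le\ell\le N$,
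$$\tau^\star(\nu,\delta)\ \ge\ (1-\varepsilon)\min\Big\{T_N(\nu)\,\ell,\ \tfrac15\sqrt{\varepsilon N\ell}\Big\}.$$

*Proof Intuition.* Draws from $\nu$ can be viewed as draws without replacement from a hidden pool of $N$ points per arm. Passing to draws with replacement costs at most $n^2/N$ in log-likelihood over $n$ pulls. If this is small compared with $\ell$, the learner is effectively facing $\hat\nu^N$, and we may choose the confusing instance after seeing the pool.

**Discussions.** (i) *Why only $O_c$ changes.* Optimality can be certified by exhibiting finitely many utilities. Domination is a claim about all utilities, including those that overfit the pool.

(ii) *Convexification.* Averaging over the pool produces a mixture of the laws that alternative instances induce on the whole experiment. Such a mixture gives a valid lower bound. Taking the convex hull of the instances themselves need not.

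### 3.1 Characterisation of the Lower Bound for Imprecise Utilities

Let an outcome be $(y,s)\in\{0,1\}\times[0,1]$. The utility is the success indicator $y$, up to an unknown perturbation of weight $\lambda\in(0,1/2)$:
$$U=\{(1-\lambda)y+\lambda v:\ v\text{ continuous with values in }[0,1]\}.$$
Arms $1$ and $2$ succeed with probabilities $(1+\Delta)/2$ and $(1-\Delta)/2$, where $\Delta\in(0,1)$. In both arms, $s$ is uniform and independent of $y$. Put $b=\lambda/(1-\lambda)$, and let $\mathrm{kl}$ be the Bernoulli divergence.

**Theorem 3.2.** Consider task (A) or (P).

1. We have $T^\star\le2/((1-2\lambda)\Delta)^2$. However, $T_\infty=\infty$ if $\Delta\le b$, and otherwise
$$T_\infty=1\Big/\mathrm{kl}\Big(\frac{1+\Delta}2,\frac{1+b}2\Big).$$
2. Replace $[0,1]$ by $L\ge2$ points, so that the cone is polyhedral. The bound on $T^\star$ is unchanged. If $\Delta<b$, there is $C=C(\lambda,\Delta)$ such that $\sqrt{L\ell}/C\le\tau^\star\le C\sqrt{L\ell}$ whenever $C\log^3L\le\ell\le L/C$.

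**Consequences.** The ratio $T_\infty/T^\star$ is finite but unbounded as $\Delta\downarrow b$. The second part shows that the effect is present in finite dimension, and that the term $\sqrt{N\ell}$ in Theorem 3.1 has the right order.

## 4 Algorithm Design: PrePV

### 4.1 Finite Relaxation of the Lower Bound

An empirical instance can appear undominated through overfitting, so $D_c$ cannot be refuted by a direct plug-in. Fix a sequence $u_1,u_2,\ldots$ in $U$, and relax $D_c$ to
$$D_c^m=\{\rho:\ \exists d\in V_c\text{ with }d\cdot\rho(u_j)\ge0\text{ for all }j\le m\}.$$
We do not relax $O_c$, and we write $O_c^m=O_c$.

**Lemma 4.1 (Cost of relaxation).** For each $\zeta>0$ there is $B=B(K,\gamma,\zeta)$ with the following property. For every $\nu$, $c$ and $w\in\Delta_K$, there are at most $B$ utilities in $U$ such that, if each lies within $1/B$ in supremum norm of one of $u_1,\dots,u_m$, then
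$$\mathbb E\,I(\hat\nu^N,w;D_c^m)\ge I(\nu,w;D_c)-\zeta\qquad\text{for all }N\ge B.$$

### 4.2 Algorithm: Preference-based Pilot-and-Verify (PrePV)

Let $\xi_n=2K^2(\log n)^{3/2}/\sqrt n$. Let $W_n$ be the set of $w\in\mathbb R_+^K$ with $nw$ integral and $|w|\le1+K/n$.

> **Algorithm 1 (PrePV).** *Input:* $\delta$, $\varepsilon\in(0,1]$, and the sequence $(u_j)$.
>
> For each power of two $n\ge8K^2/\varepsilon$, in increasing order, put $m=\lfloor\sqrt n\rfloor$ and run the following phase with fresh samples.
>
> 1. **Pilot.** Pull each arm $n$ times to obtain $\hat\nu$. Choose an answer $a$ and $w\in W_n$ maximising $z=\min_{H\in\mathcal H_a}I(\hat\nu,w;H^m)$.
> 2. **Sampling Rule.** Put $t=(\ell+n\xi_n)/(z-3\xi_n)$. If $z\le3\xi_n$ or $t>Kn/\varepsilon$, go to the next phase. Otherwise, pull arm $k$ a further $n_k=\max\{n,\lceil tw_k\rceil\}$ times. Let $\hat\nu'$ be the empirical instance of these new draws.
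> 3. **Stopping and Recommendation Rule.** If $\min_{H\in\mathcal H_a}I(\hat\nu',\mathbf n;H^m)\ge\ell+n\xi_n$, stop and return $a$.

The next theorem gives the two properties on which the design rests. The plug-in statistic needs no union bound over $U$. Moreover, its mean is almost monotone in the sample size, so the pilot gives a safe forecast even when it is far from its limit.

**Theorem 4.1.** Let $m\ge K$, let $H$ be $O_c$ or $D_c^m$, and let $\min_k n_k\ge n\ge1$.

1. If $\nu\in H$, then $\mathbb E\exp I(\hat\nu^{\mathbf n},\mathbf n;H)\le\prod_k e(n_k+1)^m$.
2. For every $\nu$ and $w\in\mathbb R_+^K$,
$$\mathbb E\,I(\hat\nu^n,w;H)\le\min\big\{I(\nu,w;H),\ \mathbb E\,I(\hat\nu^{\mathbf n},w;H)\big\}+|w|\,\frac{1+m\log(n+1)}n.$$

## 5 Upper Bound on Sample Complexity

Define $T'_N$ as in Definition 3.1, with every $J_N(w;H)$ replaced by $\mathbb E\,I(\hat\nu^N,w;H^{\lfloor\sqrt N\rfloor})$. Only the terms for $D_c$ change.

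**Theorem 5.1 (Upper Bound).** PrePV is $(1-\delta)$-correct. For every instance and every $N\ge8K^2/\varepsilon$ with $\xi_NT'_N\le\varepsilon/10$,
$$\mathbb E_\nu[\tau]\le(1+41\varepsilon)\,T'_N\,\ell+12KN/\varepsilon.$$

Together with the lower bound, this gives the main result.

**Theorem 5.2 (Exact Sample Complexity).** Consider any of the three tasks.

1. For every cone and instance,
$$\lim_{\delta\to0}\frac{\tau^\star(\nu,\delta)}{\log(1/\delta)}=T_\infty(\nu).$$
PrePV attains this limit on all instances simultaneously, when run with $\varepsilon=\min\{1,\ell^{-1/5}\}$ and any sequence dense in $U$. If $T_\infty(\nu)=\infty$, no $(1-\delta)$-correct algorithm with $\delta<1/(K+1)$ stops almost surely on $\nu$.
2. For all $T<\infty$ and $\varepsilon\in(0,1]$ there is $B=B(K,\gamma,T,\varepsilon)$, otherwise independent of $\mathcal X$, $U$ and $\nu$, such that the following hold for every $t\le T$.
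   - (a) If $T_N(\nu)\le t$ for some $N\ge B$, then $\tau^\star(\nu,\delta)\le(1+\varepsilon)t\ell$ whenever $\ell\ge BN$.
   - (b) If $\tau^\star(\nu,\delta)\le t\ell$ for some $\ell\ge B$, then $T_N(\nu)\le(1+\varepsilon)t$ for $N=\lceil B\ell\rceil$.

Part 2 says that $\log(1/\delta)$ and $N$ are interchangeable, with no logarithmic loss. In 2(a), the sequence $(u_j)$ starts with utilities chosen for $\nu$. With a fixed sequence, $N$ must also be large enough for its first $\sqrt N$ terms to approximate them.

**When Is the Classical Bound Correct?** Define the Rademacher complexity
$$R_N(\mu)=\mathbb E\sup_{u\in U}\frac1N\sum_{s\le N}\sigma_su(X_s),$$
with independent $X_s\sim\mu$ and independent uniform signs $\sigma_s$. The class $U$ is *universal Glivenko–Cantelli* if it obeys the uniform law of large numbers under every $\mu$. Equivalently, $R_N(\mu)\to0$ for every $\mu$.

**Theorem 5.3 (Dichotomy).** Consider task (A) or (P).

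1. If $U$ is universal Glivenko–Cantelli, then $T_\infty=T^\star$ on every instance. Otherwise, some two-armed instance has $T^\star<\infty=T_\infty$.
2. For all $T<\infty$ and $\varepsilon\in(0,1]$ there is $B=B(K,\gamma,T,\varepsilon)$ as follows. If $T^\star(\nu)\le T$, $N\ge B$ and $\max_kR_N(\nu_k)\le1/B$, then $\tau^\star\le(1+\varepsilon)T^\star\ell$ whenever $\ell\ge BN$.
3. For all $T<\infty$ and $\kappa>0$ there is $B=B(\gamma,T,\kappa)$ as follows. If $R_N(\mu)>\kappa$ for some $\mu$, then some two-armed instance has $T^\star\le32/(\kappa\gamma)^2$, and yet $\tau^\star>T\ell$ whenever $B\le\ell\le N/B$.

**Corollary 5.1.**

1. For task (P1), $T^\star$ is the exact constant under every cone.
2. For bounded vector rewards, $T^\star$ is the exact constant in all three tasks. The cone need not be polyhedral, and the objectives may be arbitrarily dependent.
3. For stochastic dominance on $[0,1]$, $T^\star$ is exact. On $[0,1]^2$, some instance of (A) and (P) has finite $T^\star$ but is unsolvable in the sense of Theorem 5.2(1).
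4. For stochastic dominance on an $L\times L$ grid, fix $K=2$, $T\ge512$ and $\varepsilon\in(0,1]$, and consider (A) or (P). The least $\ell$ beyond which $\tau^\star\le(1+\varepsilon)T^\star\ell$ holds on all instances with $T^\star\le T$ is $\Theta(L)$ as $L\to\infty$.

## 6 Conclusion and Future Works

For every solid cone of continuous utilities on a compact outcome space, the sample complexity of PrePEx is governed by the empirical characteristic time. Finding one optimal policy always costs the classical amount asymptotically. Finding all of them does so on every instance exactly when the utilities obey a uniform law of large numbers.

Two questions remain. Our constants $B$ are dimension-free but may grow quickly with $K$, and their sharp form is unknown. Also, PrePV solves non-convex optimisation problems, and we make no claim about its running time.

## References

- Agrawal, S., Koolen, W., Juneja, S. (2021). Optimal best-arm identification methods for tail-risk measures. *NeurIPS*.
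- Agrawal, S., Ram, A., Ramdas, A. (2026). On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952, revised version.
- Ararat, Ç., Tekin, C. (2023). Vector optimization with stochastic bandit feedback. *AISTATS*.
- Auer, P., Chiang, C.-K., Ortner, R., Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- Blum, A., Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*.
- Bun, M., Desai, R., Ferreira Pinto Jr., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.
- Cover, T. (1991). Universal portfolios. *Mathematical Finance*.
- Crepon, É., Garivier, A., Koolen, W. (2024). Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*.
- Das, U., Shukla, A., Basu, D. (2025). FraPPE: fast and efficient preference-based pure exploration. arXiv:2508.16487.
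- Degenne, R., Koolen, W. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Degenne, R., Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
- Diakonikolas, I., Gouleakis, T., Peebles, J., Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.
- Dubra, J., Maccheroni, F., Ok, E. (2004). Expected utility theory without the completeness axiom. *Journal of Economic Theory*.
- Garivier, A., Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Kone, C., Jourdan, M., Kaufmann, E. (2025). Pareto set identification with posterior sampling. *AISTATS*.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
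- Müller, M., Luo, Y., Barber, R. F. (2025). Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765.
- Ram, A., Ramdas, A. (2026). The optimal betting wealth growth rate. arXiv:2604.25280.
- Shukla, A., Basu, D. (2024). Preference-based pure exploration. *NeurIPS*.

# Appendix

## A Notations and Preliminary Lemmas

Inequalities between measures hold setwise, and inequalities between instances hold arm by arm. For finite measures, $\mathrm{KL}(\alpha,\beta)=\int\log(d\alpha/d\beta)\,d\alpha$. Facts F1–F5 are listed in Appendix F. We use two operations repeatedly.

*Common mixing.* Replacing every $\rho_k$ by $(1-\theta)\rho_k+\theta\mu$ multiplies every $d\cdot\rho(u)$ by $1-\theta$. For $\theta<1$, this preserves $O_c$, $D_c$, $D_c^m$ and $\{g_c>0\}$.

*Tilting.* Let $0<\theta\le1/2$, and suppose $g_c(\rho)\ge-\theta\gamma$, with maximiser $d$. Mix arm $k$, at weight $\theta$, with $\mu^+$ if $d_k>0$ and with $\mu^-$ otherwise. The new margin is at least $-(1-\theta)\theta\gamma+\theta\gamma>0$. Each $\mathrm{KL}(\nu_k,\rho_k)$ grows by at most $-\log(1-\theta)\le2\theta$. In particular, $D_c$ and $\{g_c>0\}$ give the same value of $I$.

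**Lemma A.1.** If $\mathrm{TV}(\alpha,\alpha')\le\eta<1$, there is $A'\in\mathcal P$ with the following property. Whenever $\rho,\rho'\in\mathcal P$, $\theta\le1/2$ and $\rho'\ge(1-\theta)\rho+\eta A'$,
$$\mathrm{KL}(\alpha',\rho')\le\mathrm{KL}(\alpha,\rho)+2\theta+\eta\log(1/\eta).$$

*Proof.* Write $\alpha=\beta+\eta A$ and $\alpha'=\beta+\eta A'$, with $\beta\ge0$ and $A,A'\in\mathcal P$. The log-sum inequality gives
$$\mathrm{KL}(\alpha',\rho')\le\mathrm{KL}(\beta,(1-\theta)\rho)\le\mathrm{KL}(\beta,\rho)+2\theta.$$
Since $\alpha\ge\beta$ and $\alpha\ge\eta A$,
$$\mathrm{KL}(\alpha,\rho)\ge\mathrm{KL}(\beta,\rho)+\mathrm{KL}(\eta A,\rho)\ge\mathrm{KL}(\beta,\rho)+\eta\log\eta.\qquad\square$$

**Lemma A.2 (Witnesses).** Let $\rho\in O_c$ and $\theta\in(0,1/2]$. There are $v_1,\dots,v_K\in U$ such that, if $|\rho'_k(v_j)-\rho_k(v_j)|\le\theta\gamma/4$ for all $j,k$, then some $\rho''\in O_c$ satisfies $\rho''\ge(1-\theta)\rho'$.

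*Proof.* Suppose $c$ is an arm $i$. For $j\ne i$, choose $v_j$ with $(\rho_j-\rho_i)(v_j)<\theta\gamma/2$, so that $(\rho'_j-\rho'_i)(v_j)\le\theta\gamma$. Mix $\rho'_i$ with $\mu^+$ and the other arms with $\mu^-$, at weight $\theta$. The result satisfies $(\rho''_j-\rho''_i)(v_j)\le0$ for all $j\ne i$.

Suppose $c$ is a support $S$. Let $\pi$ be uniform on $S$, and let $Y$ be the closure of $\{(\rho_k(u))_k:u\in U\}$, which is compact and convex. Since $g_S(\rho)\le0$, we have $\max_{\pi'\in\Delta_K}\min_{y\in Y}(\pi'-\pi)^\top y\le0$. By the minimax theorem, some $y\in Y$ has $y_i=\max_ky_k$ for all $i\in S$.

Choose $v\in U$ with $|\rho_k(v)-y_k|<\theta\gamma/4$ for all $k$, and take every $v_j=v$. Define
$$p_k=\frac12+\frac{(1-\theta)(y_k-\rho'_k(v))}{\theta\,(\mu^+-\mu^-)(v)}\in[0,1],\qquad\rho''_k=(1-\theta)\rho'_k+\theta\big(p_k\mu^++(1-p_k)\mu^-\big).$$
Then $\rho''_k(v)-(1-\theta)y_k$ does not depend on $k$. Every arm of $S$ therefore maximises $\rho''_k(v)$, and $d\cdot\rho''(v)\le0$ for all $d\in V_S$. $\square$

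The $v_j$ can be taken from a countable dense subset of $U$, and $\rho''$ lies in a closed subset of $O_c$ determined by them. Hence $I(\cdot,w;O_c)$ is a countable infimum of lower semicontinuous functions, and is measurable. For the compact sets $D_c$ and $D_c^m$, it is lower semicontinuous.

**Lemma A.3 (Fluctuations).** Let $H$ be $O_c$, $D_c$ or $D_c^m$. Then $0\le I(\nu,w;H)\le|w|\log K$. If $\min_kn_k\ge n\ge2K$, then $I(\hat\nu^{\mathbf n},w;H)$ exceeds its mean by more than
$$|w|\,(2K+\log n)\sqrt{Kx/(2n)}$$
with probability at most $e^{-x}$. The same bound holds below the mean.

*Proof.* The instance with all arms equal to $K^{-1}\sum_k\nu_k$ lies in $H$. This gives the first claim.

Suppose $\mathrm{TV}(\nu_k,\nu'_k)\le\eta\le1/(2K)$ for all $k$, and let $A'_k$ come from Lemma A.1. For $\rho\in H$, common mixing shows that $\rho'_k=(1-K\eta)\rho_k+\eta\sum_jA'_j$ defines an instance in $H$. By Lemma A.1 and symmetry,
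$$|I(\nu,w;H)-I(\nu',w;H)|\le|w|\,\eta\,(2K+\log(1/\eta)).$$
Changing one draw of arm $k$ therefore changes $I$ by at most $|w|(2K+\log n_k)/n_k$. The function $(2K+\log t)^2/t$ decreases on $t\ge1$, so the squared changes sum to at most $K|w|^2(2K+\log n)^2/n$. Apply F1. $\square$

**Lemma A.4 (Two arms).** Consider (A) or (P) with $K=2$, and put $g(\rho)=\inf_u(\rho_1-\rho_2)(u)$. If $g(\nu)>0$, then $T^\star\le2/g(\nu)^2$. If also $\mathbb E\,g(\hat\nu^N)\le-h<0$, then $T_N\ge e^{h^2N}$.

*Proof.* Every set that the correct answer must refute lies in $\{g\le0\}$, and one of them equals it. If $g(\rho)\le0$, then $\sum_k\mathrm{TV}(\nu_k,\rho_k)\ge g(\nu)$. Pinsker's inequality with $w=(1/2,1/2)$ gives the first claim.

By F1, $g(\hat\nu^N)>0$ with probability at most $e^{-h^2N}$. Outside this event $I(\hat\nu^N,w;\{g\le0\})=0$, and on it the value is at most $\log2$. $\square$

## B Proofs of Lower Bounds

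### B.1 Proof of Theorem 3.1

**Step 1: A moment bound.** Let $Z=\log(d\alpha/d\rho)\le\Lambda$, with $\Lambda\ge0$. Let $\eta\in(0,1]$ and $s=\eta/(2+\Lambda)$. We claim that
$$\alpha(e^{sZ})\le\exp\big(s(1+\eta)\mathrm{KL}(\alpha,\rho)\big).\tag{1}$$
Put $\psi(z)=e^{-z}-1+z$. Since $\alpha(e^{-Z})\le1$, we have $\alpha(\psi(Z))\le\mathrm{KL}(\alpha,\rho)$. Also, $\psi(z)\ge z^2/2$ for $z\le0$, and $\psi(z)\ge z^2/(2+z)$ for $z\ge0$. For $z\le\Lambda$ we have $sz\le1$, so
$$e^{sz}\le1+sz+s^2z^2\le1+sz+s\eta\,\psi(z).$$
Integrating proves (1).

**Step 2: Conditioning on the counts.** Fix a $(1-\delta)$-correct algorithm, and let $M$ be the minimum in the theorem. Put
$$n=\lfloor(1-\varepsilon/2)M\rfloor,\qquad\eta=\varepsilon/8,\qquad x=(K+2)\log N,\qquad\Lambda=\log(KN).$$
Then $n\le N/5$ and $n^2/N\le\varepsilon\ell/25$. For $C_0$ large, the hypothesis also gives $N\ge2K$ and $\ell\ge8/\varepsilon$.

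Let the $j$th pull of arm $k$ return $X_{k,j}$. For a correct answer $a$ and counts with $|\mathbf n|\le n$, let $E$ be the event that the algorithm stops with counts $\mathbf n$ and returns $a$. This event depends only on the internal randomness and on $(X_{k,j})_{j\le n_k}$. There are at most $N^{K+1}$ such events. We show that each has probability at most $3e^{-x}$.

By homogeneity in $w$, some $H\in\mathcal H_a$ satisfies
$$J_N(\mathbf n;H)\le n/T_N\le(1-\varepsilon/2)\ell.$$
Assume first that $H=O_c$.

**Step 3: A confusing instance adapted to the pool.** Form $\hat\nu=\hat\nu^N$ from $(X_{k,j})_{j\le N}$. By Lemma A.3 and the AM–GM inequality, with probability at least $1-e^{-x}$,
$$I(\hat\nu,\mathbf n;O_c)\le I_0:=(1-\varepsilon/2)\ell+n^2/N+Kx(2K+\log N)^2.$$
Condition on such a $\hat\nu$. Take an instance of $O_c$ within $1$ of the infimum, and mix all its arms with $K^{-1}\sum_k\hat\nu_k$ at weight $1/N$. The result $\rho\in O_c$ satisfies
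$$\sum_kn_k\mathrm{KL}(\hat\nu_k,\rho_k)\le I_0+2,\qquad Z_k:=\log\frac{d\hat\nu_k}{d\rho_k}\le\Lambda.$$
The answer $a$ is wrong for $\rho$, so $\mathbb P_\rho(E)\le\delta$.

**Step 4: Change of measure.** Given $\hat\nu$, the first $n_k$ draws of arm $k$ are drawn without replacement from its pool, independently across arms. Put
$$G=\sum_k\sum_{j\le n_k}Z_k(X_{k,j}),\qquad y=(1+\eta)(I_0+2)+x(2+\Lambda)/\eta.$$
By F2, inequality (1) and Markov's inequality, $\mathbb P_\nu(G>y\mid\hat\nu)\le e^{-x}$.

The conditional law of these draws is at most $\prod_k\prod_{j<n_k}(1-j/N)^{-1}\le e^{n^2/N}$ times $\bigotimes_k\hat\nu_k^{\otimes n_k}$. Therefore
$$\mathbb P_\nu(E,\ G\le y\mid\hat\nu)\le e^{n^2/N}\,\mathbb P_{\hat\nu}(E,\ G\le y)\le e^{n^2/N+y}\,\mathbb P_\rho(E)\le e^{n^2/N+y-\ell}.$$
For a universal $C_1$, and for $C_0$ large enough,
$$n^2/N+y-\ell\le-\frac{3\varepsilon\ell}8+\frac{(2+\eta)\varepsilon\ell}{25}+\frac{C_1K^3\log^3N}{\varepsilon}\le-x.$$
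Hence $\mathbb P_\nu(E)\le3e^{-x}$.

If instead $H=D_c$, repeat Steps 3 and 4 with $\nu$ in place of $\hat\nu$ and $\{g_c>0\}$ in place of $O_c$. The draws are then independent, no pool is needed, and the same bound holds.

**Step 5: Conclusion.** Summing over the events $E$ and adding the error probability gives $\mathbb P_\nu(\tau\le n)\le3/N+\delta\le4/\ell\le\varepsilon/2$. Thus $\mathbb E_\nu[\tau]\ge(1-\varepsilon/2)(n+1)\ge(1-\varepsilon)M$. $\square$

### B.2 Proof of Theorem 3.2

If $\rho$ has success probabilities $q_1,q_2$, then
$$g(\rho)=(1-\lambda)(q_1-q_2)-\lambda\,\mathrm{TV}(\rho_1,\rho_2).$$
So $g(\nu)=(1-2\lambda)\Delta$, and Lemma A.4 bounds $T^\star$ in both parts.

*Part 1.* Let $\hat p_k$ be the empirical success rates. When both lie in $(0,1)$, almost surely
$$I(\hat\nu^N,w;\{g\le0\})=\min_{q_1-q_2\le b}\ \sum_kw_k\,\mathrm{kl}(\hat p_k,q_k).$$
The inequality $\ge$ follows from $\mathrm{TV}\le1$ and data processing. For $\le$, reweight the successes and failures within each $\hat\nu_k$. The supports are disjoint, so the total variation remains $1$.

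If $\Delta\le b$, take $q$ to be the true rates. The minimum then tends to $0$ uniformly in $w$.

If $\Delta>b$, take $q=((1+b)/2,(1-b)/2)$. This bounds the limit by $\mathrm{kl}(\frac{1+\Delta}2,\frac{1+b}2)$ uniformly in $w$. At $w=(1/2,1/2)$ this $q$ is optimal in the limit, by convexity and symmetry. Every other set to be refuted also lies in $\{q_1-q_2\le b\}$, and so costs at least as much. Bounded convergence completes both cases.

*Part 2.* Put $\kappa=(1-\Delta/b)/2$ and $N=\lfloor\kappa L\rfloor$. We have $1-\mathrm{TV}(\hat\nu_1,\hat\nu_2)\le\hat\nu_1(\mathrm{supp}\,\hat\nu_2)$, whose mean is at most $\kappa$. Hence $\mathbb E\,g(\hat\nu^N)\le-\lambda\kappa$, and $T_N\ge e^{\lambda^2\kappa^2N}$ by Lemma A.4. Theorem 3.1 with $\varepsilon=1/2$ gives the lower bound.

For the upper bound, in round $j\ge1$ apply F5 to each arm, with reference $\nu_k$, distance $g(\nu)/3$ and error $\delta2^{-j}$. Return the answer for $\nu$ once both tests accept. If that answer is wrong, some arm is at distance at least $g(\nu)/2$ from its reference, so the algorithm is $(1-\delta)$-correct. Under $\nu$, its expected cost is $O(\sqrt{L\ell}+\ell)$. $\square$

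## C Proof of the Stopping Rule

**Lemma C.1.** Let $\mu\in\mathcal P$, let $f:\mathcal X\to\mathbb R^m$ be continuous, and put
$$F(\alpha)=\min\{\mathrm{KL}(\alpha,\mu'):\mu'\in\mathcal P,\ \mu'(f)=\mu(f)\}.$$
Then $F$ is convex and lower semicontinuous, and $\mathbb E\,e^{nF(\hat\mu^n)}\le e(n+1)^m$.

*Proof.* The first two properties are inherited from $\mathrm{KL}$, because the constraint set is convex and compact.

Assume $\mu(f)=0$, and work in the span of $f(\mathrm{supp}\,\mu)$. If this span is trivial, then $F(\hat\mu^n)=0$. Otherwise $0$ is interior to $Q=\mathrm{conv}f(\mathrm{supp}\,\mu)$, since a linear form that is non-negative on $Q$ and has mean zero must vanish on $Q$. So
$$\Theta=\{\vartheta:1+\vartheta^\top q\ge0\text{ for all }q\in Q\}$$
is a compact convex neighbourhood of $0$.

Let $\vartheta^*$ maximise $\Phi(\vartheta)=\prod_{s\le n}(1+\vartheta^\top f(X_s))$ over $\Theta$. Since $\Phi(\vartheta^*)\ge1$, we may define
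$$a_s=\frac1{n(1+\vartheta^{*\top}f(X_s))},\qquad h=\sum_sa_sf(X_s),\qquad p=1-\sum_sa_s=\vartheta^{*\top}h.$$
First-order optimality gives $\vartheta^\top h\le p$ on $\Theta$. Thus $p\ge0$, and the bipolar theorem gives $-h\in pQ$. Choose $A\in\mathcal P$ with $pA(f)=-h$. Then $\mu'=\sum_sa_s\delta_{X_s}+pA$ is feasible, and so $nF(\hat\mu^n)\le\log\Phi(\vartheta^*)$.

The set $\frac n{n+1}\vartheta^*+\frac1{n+1}\Theta$ has relative volume at least $(n+1)^{-m}$ in $\Theta$, and $\Phi\ge\Phi(\vartheta^*)/e$ on it. Hence $\Phi(\vartheta^*)$ is at most $e(n+1)^m$ times the average of $\Phi$ over $\Theta$. That average has expectation $1$. $\square$

**Proof of Theorem 4.1.** Fix $\rho\in H$ and $\theta\in(0,1/2]$. If $H=O_c$, let $f$ list the witnesses of Lemma A.2. If $H=D_c^m$, let $f=(u_1,\dots,u_m)$. Let $F_k$ be the function of Lemma C.1 for $\rho_k$ and $f$. In both cases, every instance $\alpha$ satisfies
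$$I(\alpha,w;H)\le\sum_kw_kF_k(\alpha_k)+2\theta|w|.\tag{2}$$
For part 1, take $\rho=\nu$ and $w=\mathbf n$. Use independence across arms and Lemma C.1, and let $\theta\to0$.

For part 2, put $r=(1+m\log(n+1))/n$. The Donsker–Varadhan inequality for $\nu_k^{\otimes n}$ and $\rho_k^{\otimes n}$, together with Lemma C.1, gives
$$\mathbb E\,F_k(\hat\nu^n_k)\le\mathrm{KL}(\nu_k,\rho_k)+r.\tag{3}$$
Insert this in (2), let $\theta\to0$, and minimise over $\rho$. This gives the bound by $I(\nu,w;H)+|w|r$.

Now condition on $\hat\nu^{\mathbf n}$ and treat it as the instance. Since $F_k$ is convex, F2 shows that (3) also holds for $n$ draws without replacement. Such a subsample has conditional mean value of $I$ at most $I(\hat\nu^{\mathbf n},w;H)+|w|r$. Unconditionally it is distributed as $\hat\nu^n$, which gives the second bound. $\square$

**Proof of Proposition 3.1.** Apply part 2 to the sets $O_c$, with $m=K$. For all $N\ge n$,
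$$\frac1{T_n}\le\min\Big\{\frac1{T^\star},\frac1{T_N}\Big\}+\frac{1+K\log(n+1)}n.$$
Take $\liminf_N$ and then $\limsup_n$. The limit $T_\infty$ is positive because $1/T_N\le\log K$. $\square$

## D Proofs for Sample Complexity Upper Bound

### D.1 Proof of Lemma 4.1

Write $\omega(\eta)=\eta(2+\log(1/\eta))$.

**Lemma D.1 (Transport).** For $m\ge1$ and $\eta\in(0,1/2]$ there is $B=B(m,\eta)$ as follows. Let $N\ge B$. Let $\mathcal F$ be either a single continuous map $\mathcal X\to[0,1]^m$, or the class $U^m$ with $R_N(\mu)\le1/B$. With probability at least $1-\eta$, for every $f\in\mathcal F$ and $\rho\in\mathcal P$ there is $\rho'\in\mathcal P$ with
$$\|\rho'(f)-\rho(f)\|_\infty\le2\eta,\qquad\mathrm{KL}(\mu,\rho')\le\mathrm{KL}(\hat\mu^N,\rho)+\omega(\eta).$$

*Proof.* Take a finite $\eta^3/4$-net of the $1$-Lipschitz functions $\varphi$ on $[0,1]^m$ with $\varphi(0)=0$. For each of them put $Y_\varphi=\sup_f(\hat\mu^N-\mu)(\varphi\circ f)$.

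We have $\mathbb EY_\varphi=0$ in the first case, and $\mathbb EY_\varphi\le2\sqrt2\,m/B$ in the second, by F3. Comparison with one fixed $f$ shows that the negative part of $Y_\varphi$ has mean at most $\sqrt{m/N}$. Sum the positive parts over the net and use Kantorovich duality. For $B$ large, the supremum over $f$ of the Wasserstein-1 distance between the laws of $f$ under $\hat\mu^N$ and $\mu$ then has mean at most $\eta^3$. It is at most $\eta^2$ with probability at least $1-\eta$.

On this event, fix $f$ and couple $X\sim\hat\mu^N$ with $X'\sim\mu$ so that $\mathbb E\|f(X)-f(X')\|_2\le\eta^2$. Define a Markov kernel $\mathsf M$ as follows. From $x$, draw $X'$ from a version of its conditional law given $X=x$. Move there if $\|f(X')-f(x)\|_2\le\eta$, and stay at $x$ otherwise. Then
$$\mathrm{TV}(\hat\mu^N\mathsf M,\mu)\le\eta,\qquad\|\rho\mathsf M(f)-\rho(f)\|_\infty\le\eta,\qquad\mathrm{KL}(\hat\mu^N\mathsf M,\rho\mathsf M)\le\mathrm{KL}(\hat\mu^N,\rho).$$
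Apply Lemma A.1 with $\theta=\eta$ and $\rho'=(1-\eta)\rho\mathsf M+\eta A'$. $\square$

**Proof of Lemma 4.1.** We prove the bound with $3\zeta$ in place of $\zeta$. Put $I=I(\nu,w;D_c)$. We may assume $\zeta<\min\{1,I\}$. The set
$$\mathcal B=\Big\{\rho:\sum_kw_k\mathrm{KL}(\nu_k,\rho_k)\le I-\zeta\Big\}$$
is non-empty, convex and compact. On it $g_c<-\gamma\zeta/4$, since otherwise tilting with $\theta=\zeta/4$ would reach $D_c$ at a cost below $I$.

By Sion's minimax theorem on $\mathcal B\times U$, each $d\in V_c$ has a utility $v_d\in U$ with $d\cdot\rho(v_d)\le-\gamma\zeta/5$ throughout $\mathcal B$. Keep $v_d$ for $d$ in a $\gamma\zeta/20$-net of $V_c$ in $\|\cdot\|_1$. The size of this list is bounded in terms of $K,\gamma,\zeta$. For every $\rho\in\mathcal B$ and $d\in V_c$, some listed $v$ has $d\cdot\rho(v)\le-3\gamma\zeta/20$.

Take $B\ge40/(\gamma\zeta)$. Then every $\rho\in D_c^m$ has a $d\in V_c$ with $d\cdot\rho(v)\ge-\gamma\zeta/20$ for all listed $v$.

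Choose $\eta<\gamma\zeta/40$ with $\omega(\eta)\le\zeta$ and $K\eta\log K\le\zeta$. Apply Lemma D.1 to each arm, with the list as $f$. With probability at least $1-K\eta$, every $\rho\in D_c^m$ has a counterpart $\rho'$ with $d\cdot\rho'(v)>-3\gamma\zeta/20$ on the list. So $\rho'\notin\mathcal B$, and hence $I(\hat\nu^N,w;D_c^m)\ge I-2\zeta$. Take expectations, using $I\le\log K$. $\square$

### D.2 Proof of Theorem 5.1

In every phase we have $n\ge32$, $m\ge K$ and $|w|\le17/16$. In this range $\xi_n$ is decreasing, and it bounds the last term of Theorem 4.1(2).

**Step 1: Correctness.** If the proposed answer $a$ is wrong, then $\nu\in H^m$ for some $H\in\mathcal H_a$. The cap on $t$ gives $n_k+1\le n^2$. Conditionally on the pilot, Theorem 4.1(1) bounds the probability of stopping by
$$\delta\exp\big(K+2K\sqrt n\log n-n\xi_n\big)\le\delta/n.$$
These bounds sum to at most $\delta$ over the phases.

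**Step 2: Good phases.** Call a phase *good* if both of the following hold.

- Every pilot statistic $I(\hat\nu,w;H^m)$, for $w\in W_n$, is within $\xi_n$ of its mean.
- If verification is run, each $I(\hat\nu',w;H^m)$ with $H\in\mathcal H_a$ is at least its conditional mean minus $\xi_n$.

There are at most $2^{K+1}$ sets $H$, and $|W_n|\le(2n)^K$. Lemma A.3 with $x=3K\log n$ shows that, given the past, a phase is bad with probability at most $2/n^2$.

In a good phase, any verification succeeds. Indeed $\mathbf n\ge tw$ and $\min_kn_k\ge n$, so Theorem 4.1(2) gives
$$I(\hat\nu',\mathbf n;H^m)\ge t\,I(\hat\nu',w;H^m)\ge t(z-3\xi_n)=\ell+n\xi_n.$$

**Step 3: Quality of the pilot.** Put $T=T'_N$, and consider a good phase with $n\ge N$. Every $w\in\Delta_K$ can be rounded up to a member of $W_n$, and $I(\cdot,w;H^m)$ is non-decreasing in $w$ and in $m$. Theorem 4.1(2), applied with sample sizes $N\le n$ and index $\lfloor\sqrt N\rfloor$, gives $z\ge1/T-2\xi_N$. Hence
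$$z-3\xi_n\ge\frac1{(1+\varepsilon)T},\qquad t\le(1+\varepsilon)T\ell+n.$$
Let $n_1$ be the least power of two that is at least $\max\{N,4\varepsilon T\ell/K\}$. In a good phase with $n\ge n_1$ we get $t\le Kn/\varepsilon$, so the algorithm stops.

**Step 4: Counting pulls.** A phase costs $Kn$ without verification, and at most $3Kn+t\le4Kn/\varepsilon$ with it.

- Bad phases contribute at most $\sum_n8K/(\varepsilon n)\le1$ in expectation.
- Good phases without verification have $n<n_1$, and cost at most $Kn_1$ in total.
- At most one good phase runs a verification. Treating $n<N$ and $n\ge N$ separately, it costs at most $(1+\varepsilon)T\ell+KN/\varepsilon+4Kn$.

A phase $n>n_1$ is reached only if the preceding phase is bad, which has probability at most $8/n^2$. The value of $n$ in the last item thus has mean at most $n_1+1$. Since $n_1\le2N+8\varepsilon T\ell/K$,
$$\mathbb E_\nu[\tau]\le(1+\varepsilon)T\ell+KN/\varepsilon+5Kn_1+4K+1\le(1+41\varepsilon)T\ell+12KN/\varepsilon.\qquad\square$$

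### D.3 Proof of Theorem 5.2

*Part 1.* Theorem 3.1, with $N=\lceil\ell^2\rceil$ and any fixed $\varepsilon$, gives $\liminf\tau^\star/\ell\ge T_\infty$.

For the upper bound, suppose $T_\infty<\infty$ and fix $\zeta>0$. Choose a large $N_0$, a correct $a$ and $w\in\Delta_K$ with $J_{N_0}(w;H)\ge1/T_\infty-\zeta$ on $\mathcal H_a$. For all large $N$, every term defining $1/T'_N$ at $(a,w)$ is at least $1/T_\infty-2\zeta$. This follows from Theorem 4.1(2) for $O_c$, and from Lemma 4.1 and density for $D_c$. Thus $\limsup T'_N\le T_\infty$.

Now take $N=\lceil\sqrt\ell\rceil$ and $\varepsilon=\ell^{-1/5}$ in Theorem 5.1. Its conditions hold for large $\ell$, and $KN/\varepsilon=o(\ell)$.

For the last claim, suppose a $(1-\delta_0)$-correct algorithm with $\delta_0<1/(K+1)$ stops almost surely on $\nu$. Then for some $n$ and some correct $a$, it returns $a$ within $n$ pulls with probability $p>\delta_0$. On instances where $a$ is wrong, this probability is at most $\delta_0$.

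In round $j\ge1$, run $\lceil C(\ell+j)\rceil$ copies truncated at $n$ pulls. Return $a$ if its frequency exceeds $(p+\delta_0)/2$. For $C$ large, Hoeffding's inequality shows that this procedure is $(1-\delta)$-correct and has expected cost $O(\ell)$ on $\nu$. So $T_\infty<\infty$.

*Part 2(a).* Choose a correct $a$ and an allocation $w$ within $\zeta$ of the supremum defining $1/T_N$. Start $(u_j)$ with the lists of Lemma 4.1 for this $w$ and all candidates. Their total length is bounded in terms of $K,\gamma,\zeta$. For $N\ge B$, we therefore have $1/T'_N\ge1/t-2\zeta$.

Take $\zeta=\varepsilon/(10T)$, so that $T'_N\le(1+\varepsilon/4)t$. Run PrePV with parameter $\varepsilon/200$. The conditions of Theorem 5.1 hold for $B$ large. Since $t\ge1/\log K$, its additive term is at most $\varepsilon t\ell/4$ when $\ell\ge BN$. The total is at most $(1+\varepsilon)t\ell$.

*Part 2(b).* For $B$ large and $\ell\ge B$, Theorem 3.1 applies with $\varepsilon/2$ and $N=\lceil B\ell\rceil$. It gives
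$$\min\big\{T_N,\ \tfrac15\sqrt{\varepsilon B/2}\big\}\le(1+\varepsilon)t.$$
Choose $B$ so that the second term exceeds $2T$. $\square$

## E Reduction to the Classical Characteristic Time

### E.1 Proof of Theorem 5.3

**Step 1: Small Rademacher complexity.** Fix $\zeta\in(0,1)$ and put $\theta=\zeta/6$. Choose $\eta\le\theta\gamma/8$ with $\omega(\eta)\le\zeta/3$ and $K\eta\log K\le\zeta/3$. Let $B$ come from Lemma D.1 with $m=K$. Suppose $N\ge B$ and $\max_kR_N(\nu_k)\le1/B$.

With probability at least $1-K\eta$, the conclusion of that lemma holds for all arms, with $\mathcal F=U^K$. On this event, take any $\rho\in O_c$ and let $f$ list its witnesses from Lemma A.2. Transport $\rho$ to $\rho'$, and then pass to $\rho''\in O_c$ with $\rho''\ge(1-\theta)\rho'$. For every $w\in\Delta_K$, this gives
$$I(\nu,w;O_c)\le I(\hat\nu^N,w;O_c)+2\zeta/3.$$
Taking expectations yields $1/T_N\ge1/T^\star-\zeta$.

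With Proposition 3.1, this proves the first half of part 1. For part 2, choose $\zeta$ in terms of $T$ and $\varepsilon$ so that $T_N\le(1+\varepsilon/3)T^\star$. Then apply Theorem 5.2(2a) with $\varepsilon/3$ and $2T$.

**Step 2: Large Rademacher complexity.** Suppose $R_N(\mu)>\kappa$ and $N\ge16/\kappa^2$. Let $\hat\mu,\hat\mu'$ be independent $N$-point empirical distributions of $\mu$. By symmetry and Jensen's inequality,
$$\mathbb E\sup_u(\hat\mu'-\hat\mu)(u)\ge\mathbb E\sup_u\frac1N\sum_s\sigma_s\big(u(X_s)-\mu(u)\big)\ge\kappa-N^{-1/2}\ge\frac{3\kappa}4.$$
Define
$$\nu_1=(1-\kappa/4)\mu+(\kappa/4)\mu^+,\qquad\nu_2=(1-\kappa/4)\mu+(\kappa/4)\mu^-.$$
Then $g(\nu)\ge\kappa\gamma/4$. We can obtain $\hat\nu^N$ from $(\hat\mu,\hat\mu')$ by replacing each draw with probability $\kappa/4$. Hence $\mathbb E\,g(\hat\nu^N)\le-3\kappa/4+\kappa/2=-\kappa/4$. Lemma A.4 gives
$$T^\star(\nu)\le\frac{32}{(\kappa\gamma)^2},\qquad T_N(\nu)\ge e^{\kappa^2N/16}.\tag{4}$$

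If $U$ is not universal Glivenko–Cantelli, F4 gives $\mu$ and $\kappa$ with $R_N(\mu)>\kappa$ for all $N$. Then (4) gives $T_\infty=\infty$, which completes part 1.

For part 3, let $B'$ come from Theorem 5.2(2), with $K=2$ and $\varepsilon=1$. Suppose $\tau^\star\le T\ell$ for some $B\le\ell\le N/B$. For $B$ large, $N'=\lceil B'\ell\rceil$ satisfies $16/\kappa^2\le N'\le N$ and $T_{N'}\le2T$. But $R_{N'}(\mu)>\kappa$ by F4, so (4) gives $T_{N'}>2T$ for $B$ large. This is a contradiction. $\square$

### E.2 Proof of Corollary 5.1

Task (P1) involves no set $O_c$, so $T_N=T^\star$. For vector rewards, the law of large numbers for the mean vector shows that $U$ is universal Glivenko–Cantelli. On $[0,1]$, each utility of Example 2.1(b) is an average of indicators of half-lines, and the classical Glivenko–Cantelli theorem applies.

On $[0,1]^2$, let $\mu$ be uniform on the antidiagonal. Given a $0/1$ labelling of finitely many of its points, let $P$ consist of the points labelled $1$ and the top corner. For $M$ large,
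$$u(x)=\max_{p\in P}\big(1-M\|(p-x)_+\|_2\big)_+$$
lies in $U$ and realises the labelling. Hence $R_N(\mu)=1/2$ for all $N$, and Theorems 5.3(1) and 5.2(1) apply.

On the grid, $U$ lies in the convex hull of at most $4^L$ indicators of upper sets. So $R_N(\mu)\le\sqrt{2L\log(4)/N}$ for every $\mu$, by F4. If $\mu$ is uniform on the antidiagonal and $N<L/2$, counting the draws that appear only once gives $R_N(\mu)\ge\frac12(1-N/L)>1/4$. Apply parts 2 and 3 of Theorem 5.3, the latter with $\kappa=1/4$, $\gamma=1$ and rate $1024$. $\square$

## F Useful Existing Results

**F1 (McDiarmid's inequality).** Suppose a function of independent variables changes by at most $c_i$ when its $i$th argument changes. Then it exceeds its mean by at least $y$ with probability at most $\exp(-2y^2/\sum_ic_i^2)$.

**F2 (Sampling without replacement; Hoeffding, 1963).** A convex function of the empirical distribution of $n$ draws from a finite pool has no larger mean without replacement than with replacement. To see this form, draw $n$ indices with replacement and complete them uniformly to a set of $n$ distinct indices. This set is uniformly distributed. Given the set, the mean empirical distribution of the original draws is uniform on it, so Jensen's inequality applies.

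**F3 (Symmetrisation and vector contraction; Maurer, 2016).** If $\varphi$ is $1$-Lipschitz for the Euclidean norm, then
$$\mathbb E\sup_{f\in U^m}(\hat\mu^N-\mu)(\varphi\circ f)\le2\sqrt2\,m\,R_N(\mu).$$

**F4 (Rademacher complexity).** $R_N(\mu)$ is non-increasing in $N$. It tends to zero exactly when $U$ obeys the uniform law of large numbers under $\mu$. If $U$ lies in the convex hull of $M$ functions with values in $[0,1]$, then $R_N(\mu)\le\sqrt{2\log(M)/N}$.

**F5 (Identity testing; Diakonikolas et al., 2018).** On $M$ points, equality to a known distribution can be tested against total variation distance at least $h$, with both error probabilities at most $\delta$, using $O\big(h^{-2}(\sqrt{M\log(1/\delta)}+\log(1/\delta))\big)$ samples.
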